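# Learning Product Rankings Under Any Number of Fake Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers on online platforms buy fake clicks to climb product rankings. Existing robust ranking algorithms have regret bounds that grow linearly with the number of fake users. We show that such bounds offer no protection once sellers choose that number: every no-regret algorithm that learns from the click log can be driven to linear regret at a profit. We then give a mechanism whose regret does not depend on the number or behavior of the fake users. It uses no payments and no fraud detection, and relies instead on each seller seeing its own real clicks and sending unverifiable reports. In the cascade model with $T$ periods, its regret is $\tilde O(T^{2/3})$ in every equilibrium, and $O(\log T/\Delta^2)$ when click probabilities are known to differ by at least $\Delta$. We prove that no mechanism improves these rates, apart from logarithmic factors in the first. When customers view fewer than about half of the products, a second mechanism also tolerates colluding sellers.

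**Key words:** product ranking, fake users, cascade model, mechanism design without money, online platforms

## 1. Introduction

A platform that ranks products by their clicks gives every seller a reason to manufacture clicks. Golrezaei, Manshadi, Schneider, and Sekar (2020) formulated the resulting learning problem. Customers scan a ranking of $n$ products from the top, and $F$ of the users are fake. For fixed gaps between the products, their FORC algorithm has regret $O(F\log T+\log^2T)$ without knowing $F$. The best later bound we know is $O(nF+n\log T/\Delta)$ for cascading bandits (Ghaffari et al. 2025).

These bounds are useful when $F$ is much smaller than $T$. But sellers choose $F$, and a better position is worth a constant number of clicks per period. A seller is therefore willing to pay for a constant share of all traffic, and then the bounds are linear in $T$. This leads to our question: *can a platform learn the optimal ranking however many fake users the sellers buy?*

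**Summary of Contributions.** We keep the customer model of Golrezaei et al. and make the sellers explicit players. A seller observes its own payoff, namely its real clicks, but cannot prove it to anyone.

1. At any price of fake users, every no-regret algorithm based on the click log can be profitably driven to regret $\Omega(T)$ (Theorem 1).
2. For $n\ge5$, the *Peer-Audited Ranking (PAR)* mechanism has regret $\tilde O(T^{2/3})$, or $O(\log T/\Delta^2)$ with a known gap. This holds for every prior, every equilibrium, and any number of arbitrary fake users (Theorem 2).
3. If customers view at most $K$ positions and $n\ge 2K+2b+2$, the *Impartial Flow Ranking (IFR)* mechanism has regret $\tilde O(T^{2/3})$ even when $b$ sellers behave arbitrarily (Theorem 3).
4. Every mechanism has regret $\Omega(T^{2/3})$ in the worst case, and $\Omega(\log T/\Delta^2)$ with a known gap. If customers never pass the first position, linear regret is unavoidable (Theorem 4).

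**Measuring a Product by Its Effect on a Rival.** In a cascade, a good product keeps customers from reaching the product below it. A seller placed second can therefore measure the product placed first from its own real clicks, which fake users cannot affect. It also prefers to sit below a weak product. Its choices among positions thus reveal what it has measured.

**Peer-Audited Ranking (PAR).** The difficulty is that the platform can spend only $o(T)$ periods rewarding accuracy, while the final ranking is worth $\Theta(T)$ to a seller. PAR resolves this with a chain of three roles. A *nominator* names two weak sellers as *appraisers*, and the appraisers score the products. The two sellers placed on top become *auditors*. Their reports affect only lower positions, so they have no stake in them. Auditors check appraisers, and appraisers check the nominator. The penalty is a demotion proportional to the error. It outweighs any gain from a large lie and costs the platform almost nothing when errors are small.

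**Impartial Flow Ranking (IFR).** IFR draws the displayed set from a lottery in which the probability of each set depends only on sellers outside it. Near-ties make this delicate, because honest sellers disagree about them and the probabilities must still sum to one. We build the lottery from flows between pairs of sets, each computed by sellers who belong to neither set.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats log-based algorithms. Sections 5–7 present the mechanisms, and Section 8 proves the lower bounds. The lemmas are proved in the appendix.

## 2. Related Work

*Learning with Corrupted Data.* Lykouris et al. (2018) introduced stochastic bandits with adversarial corruption and showed that a loss linear in the corruption is unavoidable. Gupta et al. (2019) made this loss additive. Golrezaei et al. (2020), Xie et al. (2025), and Ghaffari et al. (2025) study the cascade model of Craswell et al. (2008). Our bounds do not contradict the linear lower bound, because we use information held by the sellers.

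*Strategic Sellers.* Braverman et al. (2019) study arms that withhold rewards, and Feng et al. (2020) study arms that inflate rewards within a budget. Dery et al. (2019) analyze ranking fraud when the platform has a detection technology. We assume neither a budget nor detection. The rate $T^{2/3}$ also appears as the price of truthfulness in pay-per-click auctions (Babaioff et al. 2009, Devanur and Kakade 2009), where clicks are trusted and payments are available. Kempe and Mahdian (2008) study the cascade externality in such auctions.

*Implementation Theory.* Our reward lottery is that of Becker et al. (1964) and Karni (2009), paid in exposure. The idea of eliciting one report with small stakes and using it to police other reports is due to Abreu and Matsushima (1992). Their mechanism is built for a given finite environment with complete information. Here the sellers learn from noisy data, the platform does not know the prior, and products may be arbitrarily close.

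*Impartial Mechanisms.* In impartial division and selection, no agent can affect its own share or its own chance of winning (de Clippel et al. 2008, Alon et al. 2011, Holzman and Moulin 2013). IFR follows this principle. Cembrano et al. (2023) construct ranking rules in which no agent affects its own position. That is not enough in a cascade, where a seller also cares which products are above it.

## 3. Model

There are $n$ products, each with its own seller. Labels carry no information about quality. In each period $t=1,\dots,T$, the platform displays a ranking $\pi_t$ of some or all of the products.

**Customers.** The number of real customers in a period is Poisson with mean $\lambda\le1$, independently across periods. At position $p$, a customer clicks with probability $\mu_{\pi(p)}$ and stops. Otherwise she exits with probability $q_p$ or moves to the next position. She exits at the end of the list and never goes beyond position $K$, so $q_K=1$. Here $2\le K\le n$, and $K=n$ imposes no restriction. An *instance* is a triple $(\lambda,\mu,q)$.

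If $S$ is the set of products above a displayed product $i$, its expected number of real clicks in a period is
$$\lambda\mu_i\prod_{p\le |S|}(1-q_p)\prod_{j\in S}(1-\mu_j).\tag{1}$$
This weakly decreases when $S$ grows.

Let $V(\pi)$ be the probability that a real customer clicks. Conditioning on how far she is willing to look shows that $V$ is a mixture of the functions $1-\prod_{p\le k}(1-\mu_{\pi(p)})$. So $V$ is nondecreasing and 1-Lipschitz in the click probability at each position. It is maximized by the ranking $\pi^\star$ that sorts products by decreasing $\mu_i$.

For the upper bounds we assume $\lambda\mu_i\ge\alpha>0$ for all $i$, and $1-q_1\ge\sigma>0$.

**Fake Users.** After seeing the ranking, the sellers or an outside adversary may add any number of fake users, who click or exit wherever they like. The platform sees only the *log*: the total number of clicks and exits at each position.

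**Sellers.** Seller $i$ earns one unit per real click and pays $c_i\in[0,\infty]$ for each fake user it hires. The instance, the prices, and the sellers' initial private signals are drawn from an arbitrary common prior. A seller knows its price and observes the rankings and its own real clicks. A *mechanism* chooses rankings and may exchange messages with the sellers, but it makes no payments. Equilibrium means Bayes–Nash equilibrium.

**Objective.** Regret counts real customers only:
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\lambda\big(V(\pi^\star)-V(\pi_t)\big).$$
The expectation includes the prior. Our mechanisms do not know the prior.

**Remark 1 (Differences from Golrezaei et al.).** The main added assumption is that sellers observe their own payoffs, as a merchant observes its revenue, and can send messages. In addition, the platform may omit products, and fake users add to real traffic instead of replacing it. The last convention is needed to let their number be unlimited.

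Our mechanisms collect sealed, simultaneous reports once. They require only approximate optimization by the sellers.

**Definition 1.** A seller is *$R$-rational* if, almost surely, given everything it knows when it reports, no change in its reports would raise its expected real clicks by more than $R$.

## 4. Failure of Log-Based Algorithms

For small $\kappa>0$, let $\mathcal L$ be the instance
$$\lambda=1-\kappa,\quad q_1=\tfrac12,\quad q_2=1,\quad \mu_1=\tfrac12,\quad \mu_2=\tfrac14-\tfrac\kappa2,\quad \mu_3=\tfrac14,$$
with $\mu_4,\dots,\mu_n$ fixed and distinct in $[1/10,1/8]$. Its optimal ranking begins $(1,3)$. We use two facts.

- **(L1)** A period whose ranking begins $(1,2)$ gives seller 2 at least $1/20$ real clicks in expectation.
- **(L2)** Seller 2's expected total of real clicks is at most $3\,\mathrm{Reg}_T/\kappa$.

For (L2), seller 2 gets at most $1/4$ per period, and only when it is in the top two. Each such period has regret at least $(1-\kappa)\kappa/8\ge\kappa/9$.

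**Theorem 1 (Fraud Is Profitable).** *Suppose an algorithm uses only the log and has regret $o(T)$ on every instance without fake users. For every price $c_2<\infty$, there is an instance on which its regret is $\Omega(T)$ whenever seller 2 knows the instance, plays within $o(T)$ of a best response, and is the only source of fake users.*

*Proof.* Take $\mathcal L$ with $c_2\kappa\le1/40$. Let seller 2 hire a Poisson$(\kappa)$ number of fake users in each period. They act like real customers, except that they always click product 2 when they reach it.

Outcome probabilities are affine in $\mu_2$. So the log has the law of the instance with $\lambda=1$, no fake users, and $\mu_2$ replaced by $(1-\kappa)\mu_2+\kappa\in(1/4,1/2)$. The algorithm therefore begins with $(1,2)$ in $T-o(T)$ periods in expectation. By (L1), seller 2 earns at least $T/40-o(T)$. A near-best response earns as much, up to $o(T)$, and (L2) gives the claim. ∎

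The same proof works with one user per round, each fake with probability $\kappa$. It therefore applies to FORC and its successors.

## 5. Eliciting Product Quality from Rivals

Define the *pass-through rate* of product $j$ as
$$s_j=(1-q_1)(1-\mu_j).$$
The optimal ranking sorts products by increasing $s_j$.

A *report* of seller $i$ is a vector $r=(r_j)_{j\ne i}$ with entries in $\{0,1/T,\dots,1\}$. We write $\|r-r'\|$ for the largest absolute difference over the coordinates where both vectors are defined. Both mechanisms take an integer parameter $m$ and run in three phases.

**Test Phase.** For each seller $i$, display $(i)$ for $m$ periods, and display $(j,i)$ for $m$ periods for each $j\neq i$. Then collect the reports.

**Reward Phase.** For each report $r$, submitted by seller $i$, and each $j\ne i$, repeat the following for $m$ periods. Draw $U$ uniformly from $[0,1]$. If $U<r_j$, display $(j,i)$. Otherwise display $(i)$ with probability $U$ and $(j)$ with probability $1-U$. Seller $i$'s expected real clicks in such a period equal
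$$\lambda\mu_i\Big(s_jr_j+\frac{1-r_j^2}{2}\Big)=\frac{\lambda\mu_i}{2}\Big(1+s_j^2-(r_j-s_j)^2\Big).\tag{2}$$

**Final Phase.** Compute one ranking from the reports and display it in all remaining periods.

The log is never used. Hence in every equilibrium all sellers are $0$-rational, and no seller with a positive price hires a fake user. Equilibria exist, for example, when private signals take countably many values. The reporting game then has finitely many actions, countably many types, and bounded payoffs (Milgrom and Weber 1985).

We may assume that the first two phases fit within $T$ periods, since otherwise our regret bounds exceed $T$. Set
$$\varepsilon=\sqrt{\frac{1200\log(5nT)+R}{\alpha m}}.\tag{3}$$

Seller $i$ can form an estimate $\hat s^i_j$ by dividing its real test clicks under $(j,i)$ by those under $(i)$, capping at one, and rounding to the grid. If the denominator is zero, the estimate is zero. Let $\mathcal G$ be the event that $\|\hat s^i-s\|\le\varepsilon$ for all $i$.

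**Lemma 1 (Concentration).** $\mathbb P(\mathcal G^c)\le(5nT)^{-4}$.

To *trim* a report $r$ of seller $i$ is to replace $r_j$ by $\hat s^i_j$ wherever $|r_j-\hat s^i_j|>3\varepsilon$. On $\mathcal G$, the trimmed report $\tilde r$ satisfies
$$\|\tilde r-s\|\le4\varepsilon,\qquad \|\tilde r-r\|\le\|r-s\|+\varepsilon.\tag{4}$$
Trimming is the only deviation that our upper bounds consider.

**Lemma 2 (Accuracy of Rational Reports).** *Let $r$ be a report of an $R$-rational seller $i$, let $\mathcal E\subseteq\mathcal G$ be an event, and let $\rho\ge2\varepsilon$. Suppose that on $\mathcal E\cap\{\|r-s\|>\rho\}$, trimming $r$ with all other reports fixed does not reduce $i$'s expected real clicks in the final phase. Then*
$$\mathbb P\big(\|r-s\|>\rho+2\varepsilon\big)\le4T\,\mathbb P(\mathcal E^c).$$

We also use a fact about sorting, which holds because order statistics are 1-Lipschitz.

**(S)** Suppose a set of products is sorted by scores $w$ with $\|w-s\|\le\xi$. Then the product in position $p$ has a pass-through rate within $2\xi$ of the $p$-th smallest rate in the set.

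## 6. Self-Interested Sellers: Peer-Audited Ranking (PAR)

In PAR, every seller $i$ submits two reports. The report $x^i$ is used if $i$ becomes an appraiser, and $y^i$ is used if it becomes an auditor. Seller 1 is the nominator and submits a third report $v$. Every report is rewarded as in (2), whether or not it is used.

No seller reports on itself, so roles are filled by pairs. To *merge* reports of sellers $k<k'$, take coordinate $k$ from seller $k'$ and all other coordinates from seller $k$.

**Algorithm 1 (Final ranking of PAR).**

1. **Nominate.** The appraisers are the two sellers $k\ne1$ with the largest $v_k$. Let $\bar x$ be the merge of their $x$-reports.
2. **Appraise.** Give seller 1 the score $w_1=\bar x_1+3\|v-\bar x\|$. Give every other non-appraiser the score $w_j=\bar x_j$.
3. **Choose auditors.** The auditors are the two non-appraisers with the smallest scores. Let $\theta$ be the larger of their scores, and let $\bar y$ be the merge of their $y$-reports.
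4. **Audit.** Give each appraiser $k$ the score $w_k=\max(\bar x_k,\theta)+16\|x^k-\bar y\|$.
5. **Rank** all products by increasing score.

Ties in Step 5 go against appraisers. All other ties are broken by label. The computation takes $O(n\log n)$ time.

**Theorem 2 (Regret of PAR).** *Let $n\ge5$ and let all sellers be $R$-rational. For every prior and any number and behavior of fake users,*
$$\mathrm{Reg}_T\le 3n^2m+1+10^4\,K\varepsilon T/\sigma .$$
*The last term can be dropped if all click probabilities differ by more than $10^4\varepsilon/\sigma$. Writing $\ell=\log(nT)+R$, suitable choices of $m$ give*
$$\mathrm{Reg}_T=O\Big(\big(nKT/\sigma\big)^{2/3}(\ell/\alpha)^{1/3}\Big)\quad\text{in general},$$
$$\mathrm{Reg}_T=O\Big(\frac{n^2\ell}{\alpha\sigma^2\Delta^2}\Big)\quad\text{if all gaps are at least }\Delta .$$
*In particular, these bounds hold with $R=0$ in every equilibrium.*

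*Proof.* We show in turn that the reports of auditors, appraisers, and the nominator are accurate. Each step uses the following observation. If a change of report strictly lowers $w_i-w_j$ for every $j\ne i$, then no new product moves above $i$. By (1), the change does not reduce $i$'s clicks in the final phase.

**Step 1: Auditors.** The report $y^i$ is used only if $i$ is an auditor, and then only in Step 4 of the algorithm. Appraisers have scores at least $\theta$ and lose ties. The auditors therefore hold the first two positions, in an order that does not depend on any $y$-report. So $y^i$ never affects $i$'s clicks in the final phase.

Apply Lemma 2 with $\mathcal E=\mathcal G$ and $\rho=2\varepsilon$. A union bound shows that
$$\mathcal E_1=\mathcal G\cap\{\|y^i-s\|\le4\varepsilon\text{ for all }i\}$$
satisfies $\mathbb P(\mathcal E_1^c)\le5nT\,\mathbb P(\mathcal G^c)$. On $\mathcal E_1$ we have $\|\bar y-s\|\le4\varepsilon$, whichever sellers become auditors.

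**Step 2: Appraisers.** Work on $\mathcal E_1$. Fix a seller $k$ and let $L=\|x^k-s\|$. Trimming $x^k$ does not change who the appraisers are, and it does not affect the ranking unless $k$ is one of them. Suppose it is, and call $16\|x^k-\bar y\|$ its penalty. Trimming has three effects.

- The penalty of $k$ falls from at least $16(L-4\varepsilon)$ to at most $128\varepsilon$, by (4).
- The auditors may change, which moves $\bar y$ by at most $8\varepsilon$. The other appraiser's penalty therefore moves by at most $128\varepsilon$.
- The vector $\bar x$ moves by at most $L+\varepsilon$. Apart from the appraisers' penalties, every score is a 4-Lipschitz function of $\bar x$. This includes $\max(\bar x_k,\theta)$, because $\theta$ is an order statistic of the non-appraisers' scores. So this part of any score difference moves by at most $8(L+\varepsilon)$.

For every $j\ne k$, the difference $w_k-w_j$ thus falls by at least
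$$16(L-4\varepsilon)-256\varepsilon-8(L+\varepsilon)=8L-328\varepsilon .$$
This is positive when $L>41\varepsilon$, whatever the nominator and the other appraiser report. By Lemma 2,
$$\mathcal E_2=\mathcal E_1\cap\{\|x^i-s\|\le50\varepsilon\text{ for all }i\}$$
satisfies $\mathbb P(\mathcal E_2^c)\le5nT\,\mathbb P(\mathcal E_1^c)$.

**Step 3: The nominator.** Work on $\mathcal E_2$. Consider any value of $v$, and let $L=\|v-s\|$. Whichever appraisers it selects, $\|\bar x-s\|\le50\varepsilon$, and each appraiser's penalty is at most $16\cdot54\varepsilon=864\varepsilon$.

Let $k$ be an appraiser. Since $n\ge5$, at least two sellers $j\neq1$ are not appraisers. Each has $v_j\le v_k$, and hence $s_j\le s_k+2L$. Therefore $\theta\le s_k+2L+50\varepsilon$. It follows that
$$s_j-50\varepsilon\le w_j\le s_j+2L+1000\varepsilon\quad(j\ne1),\qquad |w_1-s_1-3L|\le200\varepsilon.\tag{5}$$

For the submitted report, (5) gives
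$$w_1-w_j\ge s_1-s_j+L-1200\varepsilon.$$
The trimmed report has error at most $4\varepsilon$, so for it (5) gives
$$w_1-w_j\le s_1-s_j+262\varepsilon.$$
Trimming therefore lowers every difference when $L>1462\varepsilon$. By Lemma 2, the event $\mathcal E_3=\mathcal E_2\cap\{\|v-s\|\le1500\varepsilon\}$ satisfies $\mathbb P(\mathcal E_3^c)\le5nT\,\mathbb P(\mathcal E_2^c)$.

**Step 4: Regret.** By Lemma 1, $\mathbb P(\mathcal E_3^c)\le(5nT)^3(5nT)^{-4}\le1/T$. So $\mathcal E_3^c$ contributes at most one to the regret. The first two phases last $n^2m+(2n+1)(n-1)m\le3n^2m$ periods.

On $\mathcal E_3$, (5) gives $\|w-s\|\le5000\varepsilon$. By (S), the click probability in each position is within $10^4\varepsilon/\sigma$ of its value under $\pi^\star$. The loss per period is thus at most $10^4K\varepsilon/\sigma$. It is zero if all gaps exceed $10^4\varepsilon/\sigma$.

For the first rate, take $m=\lceil(KT/(\sigma n^2))^{2/3}(\ell/\alpha)^{1/3}\rceil$. The rounding costs $O(n^2)$, which is absorbed when $n^2\le T$, and otherwise the bound is trivial. For the second rate, take $m$ to be a large constant times $\ell/(\alpha\sigma^2\Delta^2)$. ∎

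**Remark 2.** The choice $m=\lceil\log^2T\rceil$ requires no knowledge of $\alpha$, $\sigma$, $\Delta$, or $R$. For fixed values of these, it gives regret $O(n^2\log^2T)$ once $T$ is large enough. This is the order in $T$ that FORC guarantees when $F=0$.

## 7. Colluding Sellers: Impartial Flow Ranking (IFR)

PAR relies on each seller pursuing its own payoff. We now allow a set of up to $b$ sellers to report arbitrarily, for example because they collude or take bribes. We assume $n\ge2K+2b+2$.

**Disinterested Medians.** Each seller submits one report $x^i$. Let $A$ and $B$ range over the $N=\binom nK$ sets of $K$ products. Define $x^{AB}_j$ as the median of $x^i_j$ over the sellers $i\notin A\cup B\cup\{j\}$. There are at least $2b+1$ such sellers, and $x^{AB}=x^{BA}$.

**Flows.** For $x\in\mathbb R^n$ and $\beta\ge0$, let
$$g_A(x)=-\sum_{j\in A}x_j,\qquad P^\beta_A(x)=\frac{e^{\beta g_A(x)}}{\sum_Be^{\beta g_B(x)}}.$$
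As $\beta$ grows, $P^\beta$ follows the replicator equation (Taylor and Jonker 1978), in which probability moves between pairs of sets. We compute the transfer for each pair from the sellers outside that pair. Put $\eta=16K\varepsilon$ and $\bar\beta=1/(\eta(8+10\log N))$, and define
$$\varphi_{AB}(x)=\int_0^{\bar\beta}\Big(1-\frac\beta{\bar\beta}\Big)P_A^\beta(x)P_B^\beta(x)\big(g_A(x)-g_B(x)\big)\,d\beta,$$
$$p_A=\frac1N+\sum_B\varphi_{AB}(x^{AB}).\tag{6}$$
Since $\varphi_{AB}=-\varphi_{BA}$, the $p_A$ always sum to one. The next lemma shows that they remain nonnegative under noise.

**Lemma 3 (Stability of the Flows).** *Let $(x^{AB})$ be any symmetric array of vectors with $\|x^{AB}-x\|\le\eta/K$ for some $x$ and all $A,B$. Then (6) is a probability distribution, and*
$$\sum_Ap_A\Big(\max_Bg_B(x)-g_A(x)\Big)\le2\eta\,(8+10\log N)\log N .$$

**Algorithm 2 (Final ranking of IFR).**

1. **Certify.** Call $A$ certified if $\|x^{AB}-x^{AB'}\|\le8\varepsilon$ for all $B,B'$.
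2. **Select.** Choose each certified $A$ with probability $p_A$. With the remaining probability, display nothing.
3. **Rank** the chosen set by increasing $x^{AA}_j$.

This lottery is computed once and involves $O(N^2)$ flows.

**Theorem 3 (Regret of IFR).** *Let $n\ge2K+2b+2$ and let all but at most $b$ sellers be $R$-rational. For every prior and any number and behavior of fake users,*
$$\mathrm{Reg}_T\le2n^2m+1+420\,K^3(\log n)^2\,\varepsilon T/\sigma .$$
*For fixed $\alpha$, $\sigma$, and $R$, a suitable $m$ gives $\mathrm{Reg}_T=\tilde O(n^{2/3}K^2T^{2/3})$.*

*Proof.* We first check that the selection step is valid for every profile of reports. Suppose some set $A_0$ is certified. For every certified $A$ and every $B$,
$$\|x^{AB}-x^{A_0A_0}\|\le\|x^{AB}-x^{AA_0}\|+\|x^{A_0A}-x^{A_0A_0}\|\le16\varepsilon=\eta/K .$$
Replace $x^{BB'}$ by $x^{A_0A_0}$ whenever neither $B$ nor $B'$ is certified. This leaves $p_A$ unchanged for certified $A$, and Lemma 3 applies to the new array. So the certified $p_A$ are nonnegative and sum to at most one.

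Next, let $i\in A$. No vector $x^{AB}$ depends on $x^i$. Hence the certification of $A$, its probability, and its internal order do not depend on $x^i$. Seller $i$ receives clicks in the final phase only when the chosen set contains it, so its report has no effect on those clicks in expectation.

By Lemmas 1 and 2 with $\rho=2\varepsilon$, with probability at least $1-1/T$ every $R$-rational seller reports within $4\varepsilon$ of $s$. These sellers are a strict majority in every median. So $\|x^{AB}-s\|\le4\varepsilon$ for all $A,B$, and every set is certified.

On this event, let $d(A)=\max_Bg_B(s)-g_A(s)$. It is the sum over $p\le K$ of the nonnegative differences between the $p$-th smallest rate in $A$ and the $p$-th smallest rate overall. By (S), choosing $A$ loses at most $(d(A)+8K\varepsilon)/\sigma$ per period. By Lemma 3 with $x=s$, and since $N\ge15$,
$$\sum_Ap_Ad(A)+8K\varepsilon\le420K\varepsilon\log^2N .$$
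Finally, $\log N\le K\log n$, and the first two phases last at most $2n^2m$ periods. ∎

## 8. Lower Bounds

The following bounds apply to every mechanism. It may know the prior, read the log, and exchange messages adaptively.

**Theorem 4 (Limits of All Mechanisms).** *Fix $n\ge5$ and a price $c<\infty$. In each case below, for all large $T$, there is a prior on two instances with $\alpha=1/20$ and all prices in $\{c,\infty\}$ under which every equilibrium of every mechanism has the stated regret.*

1. *With $\sigma=1/3$: $\ \mathrm{Reg}_T=\Omega(T^{2/3})$.*
2. *With $\sigma=1/3$, $c=0$, and all gaps at least $\Delta$, for any sufficiently small fixed $\Delta$: $\ \mathrm{Reg}_T=\Omega(\log T/\Delta^2)$.*
3. *With $q_1=1$: $\ \mathrm{Reg}_T=\Omega(T)$.*

The idea is that rivals can measure product 2 only when it is placed above them, and placing it there is costly.

*Proof.* Let $\mathcal L$ be as in Section 4. Define $\mathcal H$ by $\lambda'=1$, $q_2'=1$, and
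$$\mu_2'=(1-\kappa)\mu_2+\kappa,\qquad \mu_j'=(1-\kappa)\mu_j\ \ (j\ne2),\qquad(1-q_1')(1-\mu_1')=\tfrac14 .$$
For small $\kappa$, both instances satisfy the stated bounds on $\alpha$ and $\sigma$, and their gaps are at least $\kappa/2$.

The optimal ranking in $\mathcal H$ begins $(1,2)$, and any other beginning loses at least $\kappa/8$. A ranking that does not begin with product 1 loses at least $1/10$. Indeed, as $\kappa\to0$, the best such ranking has value $7/16$, while the optimum has value $9/16$.

The two instances are equally likely, and only seller 2 is told which holds. Its price is $c$ in $\mathcal L$ and infinite in $\mathcal H$. Nobody else adds fake users. Fix an equilibrium, with regrets $\mathrm{Reg}_{\mathcal L}$ and $\mathrm{Reg}_{\mathcal H}$ in the two instances. Let $f$ be the fraction of periods whose ranking begins $(1,2)$. Then
$$\mathbb E_{\mathcal H}f\ge1-\frac{8\,\mathrm{Reg}_{\mathcal H}}{\kappa T}.\tag{7}$$

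**A deviation in $\mathcal L$.** In each period whose ranking begins with product 1, seller 2 hires a Poisson$(\kappa)$ number of fake users. Each skips product 1 and moves to the second position, if there is one, with probability $1/4$. There it clicks if the product is product 2, and exits otherwise. Seller 2 counts these clicks as real and sends the messages prescribed by its strategy for $\mathcal H$. Let $\mathbb P_{\mathcal D}$ be the resulting law.

By (L1), this deviation earns at least $T\,\mathbb E_{\mathcal D}f/20-c\kappa T$. It cannot be profitable, so (L2) gives
$$\mathbb E_{\mathcal D}f\le\frac{60\,\mathrm{Reg}_{\mathcal L}}{\kappa T}+20c\kappa.\tag{8}$$

**The deviation is hard to detect.** The fake users never click on a rival. So every seller acts on the clicks that the log shows for its own product. The play is therefore generated from the logs by the same rule under $\mathbb P_{\mathcal H}$ and $\mathbb P_{\mathcal D}$.

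Given the ranking, the entries of a period's log are independent Poisson variables. Under $\mathbb P_{\mathcal D}$, on a ranking that begins $(1,j)$, users arrive at rate $1$ and click product 1 at rate $\mu_1'$. They reach the second position at rate $1/4$ and click there at rate $\mu_j'/4$. These are exactly the rates in $\mathcal H$. The rates also agree on the ranking $(1)$.

On any other ranking, at most four entries have nonzero means. These means are bounded below by an absolute constant and differ by $O(\kappa)$ between the two laws. The KL divergence between Poisson laws with means $a$ and $a'$ is at most $(a-a')^2/a'$. Under $\mathcal H$, the expected number of such periods is at most $10\,\mathrm{Reg}_{\mathcal H}$. By the chain rule, for an absolute constant $C$, the laws of the rankings, messages, and logs satisfy
$$\mathrm{KL}(\mathbb P_{\mathcal H}\,\|\,\mathbb P_{\mathcal D})\le C\kappa^2\,\mathrm{Reg}_{\mathcal H}.\tag{9}$$

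**Case 1.** Take $\kappa=T^{-1/3}$ and suppose both regrets are at most $aT^{2/3}$. By (7) and (8), $\mathbb E_{\mathcal H}f-\mathbb E_{\mathcal D}f\ge1-68a-o(1)$. By (9) and Pinsker's inequality, this difference is at most $\sqrt{Ca/2}$. These are incompatible for a small constant $a$.

**Case 2.** Take $\kappa=2\Delta$. We may assume both regrets are at most $\sqrt T$. For large $T$, (7) and (8) then give $\mathbb E_{\mathcal H}f\ge1/2$ and $\mathbb E_{\mathcal D}f\le60/(\kappa\sqrt T)$. For a variable $f$ in $[0,1]$, data processing (Garivier et al. 2019) gives
$$\mathrm{KL}(\mathbb P_{\mathcal H}\|\mathbb P_{\mathcal D})\ge\mathbb E_{\mathcal H}f\cdot\log\frac1{\mathbb E_{\mathcal D}f}-\log2.$$
The right side is at least $(1/4-o(1))\log T$. By (9), $\mathrm{Reg}_{\mathcal H}=\Omega(\log T/\Delta^2)$.

**Case 3.** Modify both instances by setting $q_1=q_1'=1$ and moving $\mu_1$ into $[1/10,1/8]$. Let $f$ be the fraction of periods with product 2 on top. Seller 2 now hires a Poisson$(\kappa)$ number of fake users in every period, and they click only if product 2 is on top. Inequalities (7) and (8) still hold, and the log has the same law under $\mathcal H$ and $\mathcal D$ on every ranking. So $\mathbb E_{\mathcal H}f=\mathbb E_{\mathcal D}f$. For a fixed small $\kappa$ with $20c\kappa\le1/2$, this forces $\mathrm{Reg}_{\mathcal L}+\mathrm{Reg}_{\mathcal H}\ge\kappa T/120$. ∎

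## 9. Concluding Remarks

When sellers observe their own payoffs, the cost of learning a ranking need not depend on the number of fake users. For fixed $n$, $\alpha$, and $\sigma$, the optimal worst-case equilibrium regret is $T^{2/3}$ up to logarithmic factors. With a known gap it is of order $\log T/\Delta^2$. Both results rest on the effect that a product has on those below it, and they fail when customers view only one position.

Three questions remain open. We have not determined the best dependence on $n$ and $K$. Our test phase has a fixed length, and we do not know whether one mechanism can attain both rates without knowing the gap. Finally, we tolerate collusion only when customers view fewer than half of the products.

## Appendix: Proofs of the Lemmas

### A.1 Proof of Lemma 1

The claim is trivial if $\varepsilon>1$, so let $\varepsilon\le1$. Fix the instance and a seller $i$, and put $M=m\lambda\mu_i\ge m\alpha$. Its test counts are Poisson variables: $Y_0$ has mean $M$, and $Y_j$ has mean $Ms_j$ for $j\ne i$.

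By Bernstein's inequality, each count differs from its mean by more than $\varepsilon M/8$ with probability at most
$$2e^{-\varepsilon^2M/192}\le2(5nT)^{-6}.$$
There are $n^2$ counts in all. So with probability at least $1-(5nT)^{-4}$, none deviates this much. In that case $Y_0\ge M/2$ and $|Y_j-s_jY_0|\le\varepsilon M/4$, which gives $|Y_j/Y_0-s_j|\le\varepsilon/2$. Capping at one does not increase the error, and rounding adds at most $1/(2T)\le\varepsilon/2$. ∎

### A.2 Proof of Lemma 2

Let $W$ be the event $\|r-\hat s^i\|>\rho+\varepsilon$. Seller $i$ knows whether $W$ holds. Let $\gamma$ be the conditional probability of $\mathcal E^c$ given everything it knows when it reports.

On $W\cap\mathcal E$ we have $\|r-s\|>\rho$, so trimming loses nothing in the final phase. Since $\rho+\varepsilon\ge3\varepsilon$, at least one coordinate is trimmed. The squared error of each trimmed coordinate falls from more than $4\varepsilon^2$ to at most $\varepsilon^2$. By (2), the seller gains at least $\frac32m\alpha\varepsilon^2$ in the reward phase. On $\mathcal E^c$, it loses at most $T$ in total.

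If $W$ holds and $\gamma\le1/(3T)$, the expected gain from trimming is therefore at least
$$\tfrac32m\alpha\varepsilon^2(1-\gamma)-T\gamma\ge m\alpha\varepsilon^2-\tfrac13>R,$$
by (3). This contradicts $R$-rationality. So $W\subseteq\{\gamma>1/(3T)\}$ almost surely, and Markov's inequality gives $\mathbb P(W)\le3T\,\mathbb P(\mathcal E^c)$.

On $\mathcal E\setminus W$ we have $\|r-s\|\le\rho+2\varepsilon$. The lemma follows. ∎

### A.3 Proof of Lemma 3

Unless an argument is shown, $g_A$ and $P_A^\beta$ are evaluated at $x$. Write
$$g^\star=\max_Bg_B,\qquad \bar g_\beta=\sum_BP_B^\beta g_B,\qquad Z(\beta)=\sum_Be^{\beta g_B}.$$
Differentiation gives
$$\frac{d}{d\beta}P_A^\beta=P_A^\beta(g_A-\bar g_\beta)=\sum_BP_A^\beta P_B^\beta(g_A-g_B).\tag{10}$$
Integrating by parts and using $P_A^0=1/N$,
$$\frac1N+\sum_B\varphi_{AB}(x)=\frac1{\bar\beta}\int_0^{\bar\beta}P_A^\beta\,d\beta=:\bar P_A .$$
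We will show that $|p_A-\bar P_A|\le\bar P_A$.

Replacing $x$ by $x^{AB}$ moves every value of $g$ by at most $\eta$. It therefore multiplies $P_A^\beta P_B^\beta$ by a factor in $[e^{-4\beta\eta},e^{4\beta\eta}]$ and moves $g_A-g_B$ by at most $2\eta$. Since $4\beta\eta\le1/4$, we have $e^{4\beta\eta}-1\le5\beta\eta$ and $2e^{4\beta\eta}\le3$. Hence
$$|p_A-\bar P_A|\le\eta\int_0^{\bar\beta}P_A^\beta\Big(3+5\beta\sum_BP_B^\beta|g_A-g_B|\Big)d\beta.\tag{11}$$

From $|g_A-g_B|\le(g^\star-g_A)+(g^\star-g_B)$ we get
$$\sum_BP_B^\beta|g_A-g_B|\le(\bar g_\beta-g_A)+2(g^\star-\bar g_\beta).$$
We bound the contributions of these two terms separately. For the first, (10) and integration by parts give
$$\int_0^{\bar\beta}\beta P_A^\beta(\bar g_\beta-g_A)\,d\beta=\int_0^{\bar\beta}P_A^\beta\,d\beta-\bar\beta P_A^{\bar\beta}\le\bar\beta\bar P_A .$$
For the second, the entropy of $P^\beta$ equals $\log Z(\beta)-\beta\bar g_\beta$ and is at most $\log N$. Since $\log Z(\beta)\ge\beta g^\star$, this gives $\beta(g^\star-\bar g_\beta)\le\log N$.

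Substituting both bounds into (11),
$$|p_A-\bar P_A|\le\eta\bar\beta\,(8+10\log N)\,\bar P_A=\bar P_A .$$
Thus $0\le p_A\le2\bar P_A$. The $p_A$ sum to one by antisymmetry, so they form a probability distribution.

Finally, $\bar g_\beta$ is the derivative of $\log Z(\beta)$, so
$$\sum_Ap_A(g^\star-g_A)\le\frac2{\bar\beta}\int_0^{\bar\beta}(g^\star-\bar g_\beta)\,d\beta=\frac2{\bar\beta}\Big(\bar\beta g^\star-\log Z(\bar\beta)+\log N\Big)\le\frac{2\log N}{\bar\beta}.$$
This is the stated bound. ∎
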